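\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{props}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{Global event-triggered stabilization of singularly perturbed systems\\ from the slow state, beyond linear growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A feedback law for a two-time-scale plant often ignores the fast state. We ask when the rule that triggers its transmissions can ignore that state too without losing global stability. Abdelrahim, Postoyan and Daafouz gave an answer for a small perturbation parameter $\epsilon$, under input-to-state stability with a quadratic gain and global interconnection, jump and growth inequalities. We first show that their growth inequality cannot simply be deleted. We then consider locally Lipschitz plants whose slow and fast models are exponentially stable on bounded sets, and whose fast state stays bounded while the slow state travels a bounded distance. For these plants, one rule that reads only the slow state ensures global asymptotic stability over any closed bounded range of $\epsilon$ on which this boundedness holds and the network-free loop is globally asymptotically and locally exponentially stable. The range may extend down to zero. Stability of the network-free loop is also necessary if the estimates are to be uniform over all finer tunings of the rule. The inter-transmission times have a positive lower bound on each bounded set of initial conditions, uniformly in $\epsilon$. In general the global tuning depends on the full plant, and a tuning from the slow model gives semiglobal exponential stability for small $\epsilon$. Finally, under Lyapunov inequalities that allow superlinear growth, we give a global design from the slow model. It contains the earlier global theorem, with an explicit bound on $\epsilon$ that does not vanish with the minimum inter-transmission time.
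\end{abstract}

\noindent\emph{Key words:} Event-triggered control, singular perturbation, hybrid systems.

\section{Introduction}

Event-triggered control saves communication by updating the input only when a state-dependent condition calls for it \cite{Tabuada,Framework}. The condition is derived from a model, and this model usually omits fast stable components such as actuators. For continuous-time feedback, singular perturbation theory tells us when the omission is harmless \cite{Khalil,Saberi}. For event-triggered feedback there are two further difficulties. The triggering rule does not know how large the fast state is, and every transmission moves the equilibrium of the fast dynamics.

The problem was posed by Abdelrahim, Postoyan and Daafouz \cite{APD}. They assume that the slow model is input-to-state stable (ISS) with respect to the sampling-induced error, and that Lyapunov functions of the slow and fast models satisfy global interconnection and jump inequalities. Their Theorem~1 gives semiglobal practical stability for a rule with a dead-zone. Their Theorem~2 gives global asymptotic stability for a rule with a waiting time $T^*$, provided that the gains are quadratic and that the error obeys a linear growth bound. Both theorems require $\epsilon$ to be small compared with the time between transmissions, because the jumps of the Lyapunov function are compensated by its decay on flows.

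Singularly perturbed hybrid systems are analysed in \cite{Sanfelice,WTN}, with semiglobal practical conclusions, and in \cite{Rejeb} for linear dynamics. The closest recent work we know of is \cite{Wang}. It treats time-triggered networks with scheduling protocols and possibly unstable fast dynamics, which we do not consider. It proves semiglobal practical stability and, under additional conditions, global stability, for small $\epsilon$. Outside the two-time-scale setting, global event-triggered stabilization from part of the state has been obtained under dissipation and growth inequalities \cite{APDN}, under ISS and small-gain conditions \cite{LiuJiang,Zhu}, and under growth conditions for cascades \cite{Theodosis}.

Our main result, Theorem~\ref{thm:global}, needs neither ISS, nor interconnection or growth inequalities, nor smallness of $\epsilon$. We keep the structure of the rule in \cite{APD}, that is, a relative threshold and a waiting time, but we schedule both by the length of the path travelled by the slow state. We assume local Lipschitz continuity, exponential stability of the two approximate models on bounded sets, and a boundedness property of the fast state. The last property is automatic when the fast dynamics is affine in the fast state with a Hurwitz matrix. We prove that all sufficiently fine schedules are globally stabilizing, with common estimates over a closed range of $\epsilon$, if and only if the network-free loop is globally asymptotically and locally exponentially stable for each $\epsilon$ in this range.

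Three results complete this statement. Proposition~\ref{prop:neg} exhibits a plant that meets all the hypotheses of \cite[Theorem~2]{APD} except the growth bound, and for which no transmission sequence is globally stabilizing. Theorem~\ref{thm:semi} shows that, under the assumptions just listed, a schedule computed from the slow model gives semiglobal exponential stability for small $\epsilon$. Theorem~\ref{thm:lyap} gives Lyapunov conditions under which a design from the slow model is global. It contains \cite[Theorem~2]{APD}, it applies to some plants with finite escape times, and it allows transmissions to be faster than the fast dynamics.

Several ingredients are borrowed. The relative threshold is due to \cite{Tabuada}, and its combination with the waiting time of \cite{NTC} is taken from \cite{APD,APDN}. State-dependent sampling intervals and clocks appear in \cite{Karafyllis,Framework}, and sampling periods adapted through a nondecreasing output-driven variable appear in \cite{Ilchmann}. Our use of the path length is in the spirit of the norm estimators of \cite{Krichman}.

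Section~\ref{sec:problem} describes the problem and Section~\ref{sec:ass} the assumptions. The results are in Section~\ref{sec:main}, and Section~\ref{sec:ex} applies them to plants with actuator dynamics. The Appendix contains the proofs. Statements of \cite{APD} are numbered as in its arXiv version.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm. Let $P$ be a compact set of parameters and let $F$ be locally Lipschitz with $F(0,p)=0$. The system $\dot\xi=F(\xi,p)$, $p\in P$, is \emph{exponentially stable on bounded sets} (ESB) if for each $r>0$ there are $c,\lambda>0$ such that
\[
|\xi(t)|\le ce^{-\lambda t}|\xi(0)|\qquad\text{for all } t\ge0,\ |\xi(0)|\le r,\ p\in P .
\]
For a system without parameters, ESB is the same as global asymptotic stability together with local exponential stability. We use the following form of a classical converse Lyapunov construction \cite{Yoshizawa}.

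\begin{lemma}\label{lem:conv}
Suppose that $\dot\xi=F(\xi,p)$, $p\in P$, is ESB. Then there are $\lambda\in(0,1]$ and a function $V(\xi,p)\ge|\xi|$, Lipschitz on bounded sets and with $V(0,p)=0$, such that the following holds. For each $r>0$ there is $\ell$ such that, for every $b>0$ and every absolutely continuous curve $(\xi,p)$ with $|\xi|\le r$ and $p\in P$,
\[
\dot V\le-b\lambda V+\ell\big(|\dot\xi-bF(\xi,p)|+|\dot p|\big)\quad\text{almost everywhere.}
\]
\end{lemma}

\section{Problem statement}\label{sec:problem}

As in \cite{APD}, the plant is
\begin{equation}\label{plant}
\dot x=f(x,z,u),\qquad \epsilon\dot z=g(x,z,u),
\end{equation}
with slow state $x\in\R^{n_x}$, fast state $z\in\R^{n_z}$ and $\epsilon>0$. We fix a root $z=h(x,u)$ of $g(x,z,u)=0$ and a feedback law $k$. The \emph{network-free loop} is (\ref{plant}) with $u=k(x)$.

Over the network, $x$ is transmitted at times $0=t_0<t_1<\cdots$, and
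\[
u=k(\hat x),\qquad \hat x(t):=x(t_j)\quad\text{for } t\in[t_j,t_{j+1}).
\]
A \emph{sampled solution} is a solution of these equations for an arbitrary sequence of transmissions, finitely many of which lie in each compact subinterval of its domain. We set
\[
e:=\hat x-x,\qquad y:=z-h(x,k(\hat x)),\qquad q:=(x,y,e),\qquad \tau(t):=t-t_j .
\]
All signals are taken right-continuous. The states $x$ and $z$ are continuous, whereas $e$, $y$ and $\tau$ jump at transmissions. The slow and fast models are
\begin{align}
\dot x&=f_s(x,e):=f\big(x,h(x,k(x+e)),k(x+e)\big),\label{slow}\\
y'&=g\big(x,y+h(x,k(\hat x)),k(\hat x)\big),\label{fast}
\end{align}
where $(x,\hat x)$ is a constant parameter in (\ref{fast}) and the prime is the derivative in the time $t/\epsilon$.

The length of the slow path on $[s,t]$ is $\Lambda(s,t):=\int_s^t|\dot x|$. Every sampled solution satisfies
\begin{equation}\label{var}
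|e(t)|+\sum_{s<t_j\le t}|e(t_j^-)|\le|e(s)|+\Lambda(s,t).
\end{equation}

We specify a triggering rule by a flow set $C$ and a jump set $D$, as in \cite{GST}. Its solutions are the sampled solutions that lie in $C$ at all times and whose left limit at each $t_j$, $j\ge1$, lies in $D$. We look for rules that are driven by the signal $x$ alone and do not depend on $\epsilon$. They should stabilize the origin globally and keep the transmissions apart.

\section{Assumptions}\label{sec:ass}

The first two assumptions concern regularity and the approximate models taken separately.

\begin{ass}\label{a1}
The functions $f,g,h,k$ are locally Lipschitz and vanish at the origin.
\end{ass}

\begin{ass}\label{a2}
The system $\dot x=f_s(x,0)$ is ESB. The system (\ref{fast}) is ESB for $(x,\hat x)$ in any compact set.
\end{ass}

No robustness of (\ref{slow}) with respect to $e$ is assumed. Since the rule does not see $z$, we exclude the possibility that $z$ becomes arbitrarily large while $x$ moves little.

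\begin{ass}\label{a3}
There are $\epsilon_0>0$ and a continuous nondecreasing function $B:\R_{\ge0}\to[1,\infty)$ such that, for all $\epsilon\in(0,\epsilon_0]$, all sampled solutions and all $s\le t$ in their domain,
\[
|y(t)|\le B\big(\max\{|q(s)|,\Lambda(s,t)\}\big).
\]
\end{ass}

The function $B$ may grow arbitrarily fast and $\epsilon_0$ need not be small. The next result gives three ways of checking the assumption.

\begin{props}\label{prop:suff}
Under Assumption~\ref{a1}, Assumption~\ref{a3} holds in each of the following cases.
\begin{enumerate}
\item $g(x,z,u)=A(x,u)(z-h(x,u))$, where $A$ is locally Lipschitz and each $A(x,u)$ is Hurwitz. Here $\epsilon_0$ is arbitrary, and the second part of Assumption~\ref{a2} also holds.
\item For each $r$, the solutions of $z'=g(x,z,u)$ with $|z(0)|\le r$ and time-varying inputs $|x|,|u|\le r$ are uniformly bounded. Here $\epsilon_0$ is arbitrary.
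\item Assumptions 1--5 of \cite{APD} hold and, in their notation, $\gamma_1(s)=O(s^2)$ as $s\to0$ and $\epsilon_0<\alpha_2/\beta_3$.
\end{enumerate}
\end{props}

For later use we recall what Assumptions 2--5 of \cite{APD} give along sampled solutions. They provide $C^1$ functions $V_x(x)$ and $V_y(x,y)$, bounded above and below by class $\mathcal K_\infty$ functions of $|x|$ and $|y|$ respectively, positive constants $\alpha_i,\beta_i,\lambda_i$, and gains $\gamma_1,\gamma_2\in\mathcal K_\infty$ such that
\begin{equation}\label{old}
\begin{aligned}
\dot V_x&\le-\alpha_1V_x+\gamma_1(|e|)+\beta_1\sqrt{V_xV_y},\\
\dot V_y&\le-(\alpha_2/\epsilon-\beta_3)V_y+\beta_2\sqrt{V_xV_y}+\gamma_2(|e|),\\
V_y^+&\le V_y+\lambda_1\gamma_1(|e|)+\lambda_2\sqrt{\gamma_1(|e|)V_y}.
\end{aligned}
\end{equation}
The superscript $+$ denotes the value after a transmission. Assumption~6 of \cite{APD} is the growth bound
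\begin{equation}\label{old6}
\langle e/|e|,-\dot x\rangle\le M_0|e|+N_0\big(\sqrt{V_x}+\sqrt{V_y}\big)\qquad\text{for all } (x,y,e) \text{ with } e\neq0 .
\end{equation}

\section{Main results}\label{sec:main}

We begin with an example showing that a global result needs information beyond the stability of the two models. We then state the semiglobal result, the global result, and the global design from the slow model.

\subsection{A first observation}

Let $J$ be the rotation of $\R^2$ by $\pi/2$. Let $\omega:\R_{\ge0}\to\R_{\ge0}$ be $C^1$, concave, nondecreasing and unbounded; it may grow arbitrarily slowly. Consider
\begin{equation}\label{counter}
\dot x=x+\omega(|x|^2)Jx+z,\qquad \epsilon\dot z=-z+u,\qquad k(x)=-2x .
\end{equation}

\begin{props}\label{prop:neg}
System (\ref{counter}) satisfies Assumptions~\ref{a1}--\ref{a3}, as well as Assumptions 1--5 of \cite{APD} with quadratic gains. Let $\epsilon>0$, $z(0)=0$, $x(0)\neq0$ and $\omega(|x(0)|^2/2)\ge120\max\{1,1/\epsilon\}$. Then $|x(t)|\to\infty$ for every transmission sequence without a finite accumulation point, and also in the network-free loop.
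\end{props}

Thus \cite[Theorem~2]{APD} is false without (\ref{old6}), whichever rule is used. In this example, however, the feedback already fails without the network. We shall see that, under Assumptions~\ref{a1}--\ref{a3}, a network-free loop that is not ESB is the only obstruction.

\subsection{Semiglobal exponential stabilization}

We call \emph{schedule} a continuous nonincreasing function $\theta:\R_{\ge0}\to(0,\infty)$. We introduce the variable
\[
\eta(t):=|x(0)|+\Lambda(0,t),
\]
which is determined by the past of $x$ and bounds both $|x(t)|$ and $|\hat x(t)|$. The rule is
\begin{equation}\label{rule}
C=\{\tau\le\theta(\eta)\ \text{ or }\ |e|\le\theta(\eta)|x|\},\qquad
D=\{\tau\ge\theta(\eta)\ \text{ and }\ |e|\ge\theta(\eta)|x|\}.
\end{equation}
We want its maximal solutions to be defined on $[0,\infty)$ and to satisfy
\begin{equation}\label{goal}
|q(t)|\le ce^{-\lambda t}|q(0)|,\qquad \eta(t)\le\bar\eta\qquad\text{for all } t\ge0 .
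\end{equation}
The second bound implies that $t_{j+1}-t_j\ge\theta(\bar\eta)>0$ for all $j$.

\begin{thm}\label{thm:semi}
Suppose that Assumptions~\ref{a1}--\ref{a3} hold. There is a nonincreasing function $\theta_s:\R_{\ge0}\to(0,\infty)$, which depends only on $f_s$, with the following property. For each $\Delta>0$ there are $\epsilon^*(\Delta),c,\lambda,\bar\eta>0$ such that (\ref{goal}) holds for every schedule $\theta\le\theta_s$, every $\epsilon\in(0,\epsilon^*(\Delta)]$ and every maximal solution of (\ref{rule}) with $|q(0)|\le\Delta$.
\end{thm}

In contrast with \cite[Theorem~1]{APD}, solutions converge to the origin itself, and $\epsilon^*(\Delta)$ does not decrease when transmissions are made more frequent. The rule does not depend on $\Delta$. By Proposition~\ref{prop:neg}, the dependence of $\epsilon^*$ on $\Delta$ cannot be removed.

\subsection{Global asymptotic stabilization}

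We now state the main result. The set $\E$ may be a single value or the whole interval $(0,\epsilon_0]$.

\begin{thm}\label{thm:global}
Suppose that Assumptions~\ref{a1}--\ref{a3} hold, and let $\E$ be a relatively closed subset of $(0,\epsilon_0]$. The following are equivalent.
\begin{enumerate}
\item[(i)] For each $\epsilon\in\E$, the origin of the network-free loop is globally asymptotically and locally exponentially stable.
\item[(ii)] There is a nonincreasing function $\bar\theta:\R_{\ge0}\to(0,\infty)$ with the following property. For each $\Delta>0$ there are $c,\lambda,\bar\eta>0$ such that (\ref{goal}) holds for every schedule $\theta\le\bar\theta$, every $\epsilon\in\E$ and every maximal solution of (\ref{rule}) with $|q(0)|\le\Delta$.
\end{enumerate}
Moreover, if (i) holds and $\E\subset(0,\epsilon^*(R)]$ for some $R>0$, then $\bar\theta$ can be taken equal to $\theta_s$ on $[0,R]$.
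\end{thm}

In (ii), neither the schedule nor the range of $\epsilon$ depends on $\Delta$. Hence a single rule ensures global asymptotic and local exponential stability, uniformly in $\epsilon\in\E$, although no uniformity in $\epsilon$ is assumed in (i).

The proof rests on an alternative. If $|y|\le B(\eta)$ at some time, then $\eta$ bounds the whole state and the current tuning is fine enough to bring it to the origin. As long as $|y|>B(\eta)$, Assumption~\ref{a3} shows that $x$ has travelled less than $|q(0)|$. The fast state then has time to settle, so this phase is short.

\begin{rmk}
In general $\bar\theta$ depends on the full plant, and Theorem~\ref{thm:global} asserts only its existence. The last sentence of the theorem says that, for small $\epsilon$, this dependence is confined to large values of $\eta$. The bound on the inter-transmission times depends on $\Delta$; Section~\ref{sec:ex} shows that this is unavoidable.
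\end{rmk}

\subsection{Global design from the slow model}

We next give conditions under which the entire rule is explicit and comes from slow quantities. They extend (\ref{old})--(\ref{old6}) in the manner of \cite{Saberi}: the dissipation rates may grow faster than the Lyapunov functions. Assumptions~\ref{a1}--\ref{a3} are not used here. It suffices that $f,g,k$ be continuous and $h$ locally Lipschitz.

\begin{ass}\label{a4}
There exist
\begin{itemize}
\item $C^1$ functions $V_x(x)$ and $V_y(x,y)$, bounded above and below by class $\mathcal K_\infty$ functions of $|x|$ and $|y|$ respectively;
\item continuous functions $\psi(x),\varphi(x,y)\ge0$, and locally Lipschitz functions $w(x,e),W(x,e)\ge0$ that vanish for $e=0$;
\item nondecreasing functions $M\ge0$ and $N>0$ on $\R_{\ge0}$, and constants $\beta\ge1$, $c_0>0$,
\end{itemize}
such that $V_x+V_y+W^2\le c_0S$, where $S:=\psi^2+\varphi^2+w^2$, and the following holds. For every $\epsilon>0$, every sampled solution satisfies $\sqrt{V_y^+}\le\sqrt{V_y}+W$ at transmissions and, almost everywhere,
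\begin{align}
\dot V_x&\le-\psi^2+w^2+\beta\psi\varphi,\label{L1}\\
\dot w&\le M(r)w+N(r)(\psi+\beta\varphi)\qquad\text{whenever } |x|,|\hat x|\le r,\label{L2}\\
\dot V_y&\le-\varphi^2/\epsilon+\beta S,\qquad\quad \big(\sqrt{V_y}+W\big)\dot W\le\beta S.\label{L3}
\end{align}
\end{ass}

The functions $M$ and $N$ may be unbounded. The last inequality limits only the speed at which the pending jump of $y$ builds up. For constants $M\ge0$ and $N>0$, let
\[
\T(M,N):=\int_0^\infty\frac{d\zeta}{1+2M\zeta+N^2\zeta^2},
\]
which is the sampling bound of \cite{NTC} in integral form. Choose $\kappa\in(0,1)$, a number $\sigma$ and a schedule $T$ such that
\begin{equation}\label{tuning}
0<\sigma\le\kappa^2,\qquad T(r)\le\kappa\,\T(M(r),N(r))\quad\text{for all } r\ge0 .
\end{equation}
With $\nu(t):=\max_{s\in[t_j,t]}|x(s)|$ for $t\in[t_j,t_{j+1})$, the rule is
\begin{equation}\label{rule2}
C=\{\tau\le T(\nu)\ \text{ or }\ w^2\le\sigma\psi^2\},\qquad
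D=\{\tau\ge T(\nu)\ \text{ and }\ w^2\ge\sigma\psi^2\}.
\end{equation}
It uses none of $V_y$, $\varphi$, $W$, $\beta$ and $\epsilon$.

\begin{thm}\label{thm:lyap}
Suppose that Assumption~\ref{a4} holds and let $\kappa\in(0,1)$. There are $c,\lambda>0$ such that, for all $\sigma,T$ satisfying (\ref{tuning}) and all
\begin{equation}\label{epsbound}
0<\epsilon\le\frac{(1-\kappa^2)^2}{800\,\beta^3},
\end{equation}
every maximal solution of (\ref{rule2}) is defined on $[0,\infty)$ and satisfies
\[
(V_x+V_y)(t)\le ce^{-\lambda t}(V_x+V_y)(0)\qquad\text{for all } t\ge0 .
\]
Its inter-transmission times are at least $T(\sup_t|x(t)|)$. They are thus bounded away from zero on bounded sets of initial conditions, and globally if $T$ is constant.
\end{thm}

\begin{cor}\label{cor}
Suppose that Assumptions 1--6 of \cite{APD} hold with $\gamma_i(s)=\bar\gamma_is^2$ and, without loss of generality, $N_0>0$. Then Assumption~\ref{a4} holds with the constants $M=M_0$ and $N=N_0\sqrt{\bar\gamma_1/\alpha_1}$, and $\T(M,N)$ is the bound $\T$ of \cite{APD}. The conclusion of \cite[Theorem~2]{APD} holds under the single condition (\ref{epsbound}) for all $\sigma\in(0,\kappa^2]$ and all $T^*\in(0,\kappa\T]$.
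\end{cor}

Every pair $\sigma<1$, $T^*<\T$ is covered by some $\kappa$. The bound on $\epsilon$ produced by the proof in \cite{APD} is $O((T^*)^2)$ as $T^*\to0$, whereas (\ref{epsbound}) stays fixed. The reason is that our Lyapunov function does not increase at transmissions.

\section{The case of plants with actuator dynamics}\label{sec:ex}

Let the fast dynamics be $\epsilon\dot z=A(x,u)(z-u)$, with $A$ locally Lipschitz and Hurwitz. By Proposition~\ref{prop:suff}, Theorems~\ref{thm:semi} and~\ref{thm:global} then require only Assumption~\ref{a1} and that $\dot x=f_s(x,0)$ be ESB, and $\epsilon_0$ is arbitrary. We give two examples.

\medskip\noindent\emph{A rigid body.} Let $H\in\R^{3\times3}$ be symmetric positive definite and not a multiple of the identity, and consider
\[
H\dot x=(Hx)\times x+z,\qquad\epsilon\dot z=-z+u,\qquad k(x)=-x .
\]
Along the slow model with $e=0$, the derivative of $x^THx$ is $-2|x|^2$. Along the network-free loop and along its linearization, the derivative of $x^THx+\epsilon|z|^2$ is $-2|z|^2$. LaSalle's principle gives (i) for every $\epsilon>0$. Hence, for any $\epsilon_0$, one rule (\ref{rule}) is globally stabilizing for all $\epsilon\in(0,\epsilon_0]$.

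No choice of Lyapunov functions brings this plant within \cite[Theorem~2]{APD}. Indeed, with the input $e=-2x$ the slow model gives $\frac{d}{dt}x^THx=2|x|^2$. The solution through any $x_0$ therefore tends to zero in backward time, with $\int_{-\infty}^0|e|^2=2x_0^THx_0$. The ISS inequality with gain $\bar\gamma_1s^2$ then forces $V_x(x_0)\le2\bar\gamma_1x_0^THx_0$. Letting $y=0$ and $e\to0$ in (\ref{old6}) would give $|f_s(x,0)|=O(|x|)$, which is false.

\medskip\noindent\emph{A plant with finite escape times.} Consider the scalar equations
\[
\dot x=x^3+z,\qquad\epsilon\dot z=(1+x^2)(u-z),\qquad k(x)=-x-2x^3 .
\]
Put $\rho=1+x^2$ and $\tilde u=k(x+e)-k(x)$, so that $\dot x=-\rho x+\tilde u+y$ and $y^+=y+\tilde u$. Take
\[
V_x=\tfrac13(\rho^3-1),\quad V_y=y^2,\quad\psi^2=\rho^3x^2,\quad\varphi^2=2\rho y^2,\quad w^2=\rho\tilde u^2,\quad W=|\tilde u| .
\]
Then $V_x+V_y+W^2\le S$, $\dot V_x\le-\psi^2+w^2+\sqrt2\psi\varphi$ and $\dot V_y=-\varphi^2/\epsilon$. Also,
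\[
\sqrt\rho\,|\dot x|\le\psi+w+\varphi,\qquad|\dot W|\le6\rho|\dot x|,\qquad|\dot w|\le(6\rho+|\tilde u|)\sqrt\rho\,|\dot x| .
\]
Thus Assumption~\ref{a4} holds with $\beta=18$ and $M(r)=N(r)=6+2r+6r^2+4r^3$, and Theorem~\ref{thm:lyap} applies with $T(r)=\kappa/M(r)$. In the network-free loop, where $y=z-k(x)$, the derivative of $V_x+V_y$ is at most $-\psi^2+14\psi\varphi-(1/\epsilon-12)\varphi^2$. So (i) also holds for small $\epsilon$.

For this plant, no globally stabilizing rule has a positive lower bound on $t_1$ that is valid for all initial conditions. Take $x(0)=0$ and $z(0)>0$, so that $u=0$ and $z>0$ until $t_1$. For any $a>0$, we have $z(t)\ge z(0)e^{-(1+a^2)t/\epsilon}$ while $x\le a$. Hence the time needed to reach $x=a$ tends to zero as $z(0)\to\infty$. Afterwards $\dot x\ge x^3$, and $x$ escapes within the time $1/(2a^2)$ unless a transmission occurs.

\section{Conclusion}

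Under Assumptions~\ref{a1}--\ref{a3}, a rule driven by the slow state can preserve global asymptotic and local exponential stability over any closed range of $\epsilon$ on which the network-free loop has these properties. Under Assumption~\ref{a4}, a globally stabilizing rule follows from slow quantities, for an explicit range of $\epsilon$. Two questions remain open here. The variable $\eta$ never decreases and would accumulate measurement noise, so a version of Theorem~\ref{thm:global} with forgetting is desirable. It would also be useful to allow unstable fast dynamics, as \cite{Wang} does for time-triggered networks.

\section*{Appendix}

Below, $K$ and $L$ denote constants that may change from line to line. They never depend on $\epsilon$, on the schedule or on the solution.

\pf{Proof of Lemma~\ref{lem:conv}}
Let $\Phi(t,\xi,p)$ be the flow. Take $\lambda\in(0,1]$ such that $2\lambda$ is a valid decay rate for $r=1$. Solutions from the ball of radius $r$ reach the unit ball in a uniform time, so $|\Phi(t,\xi,p)|\le c(r)e^{-2\lambda t}|\xi|$ for $|\xi|\le r$. Define
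\[
V(\xi,p):=\sup_{t\ge0}e^{\lambda t}|\Phi(t,\xi,p)|\ \ge|\xi| .
\]
For $|\xi|\le r$ the supremum can be restricted to $t\le\lambda^{-1}\ln c(r)$. Gronwall's lemma then shows that $V$ is Lipschitz on bounded sets. By definition, $V(\Phi(s,\xi,p),p)\le e^{-\lambda s}V(\xi,p)$. Let $\ell$ be a Lipschitz constant of $V$ for $|\xi|\le r+1$. At a time $t$ where $\xi$, $p$ and $V(\xi,p)$ are differentiable, compare $(\xi(t+s),p(t+s))$ with $(\Phi(bs,\xi(t),p(t)),p(t))$. Their distance is at most $s(|\dot\xi-bF|+|\dot p|)+o(s)$, and the claim follows as $s\downarrow0$.\eop

\pf{Proof of Proposition~\ref{prop:suff}}
Let $|q(s)|\le r$ and $\Lambda(s,t)\le r$. On $[s,t]$, the parameter $p=(x,\hat x)$ stays in a compact set that depends only on $r$. It suffices to bound $|y(t)|$ in terms of $r$, since a nondecreasing bound has a continuous nondecreasing majorant.

(1) Let $\Pi(p)>0$ solve $A^T\Pi+\Pi A=-I$. It is locally Lipschitz in $p$, and $y^T\Pi y$ shows that (\ref{fast}) is ESB. The function $Z=\ln(1+y^T\Pi(p)y)$ is Lipschitz in $(y,p)$, uniformly over all $y\in\R^{n_z}$, and it does not increase along (\ref{fast}). Between transmissions $\dot y=Ay/\epsilon-\frac{d}{dt}h(x,k(\hat x))$, so $\dot Z\le L|\dot x|$. At a transmission $y$ and $p$ move by at most $L|e|$, and so does $Z$. By (\ref{var}), $Z(t)\le Z(s)+Lr$.

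(2) This follows by rescaling time.

(3) By (\ref{old}), $\dot V_y\le-(\alpha_2/\epsilon_0-\beta_3)V_y+L\sqrt{V_y}+L$. Hence there is $v_0$, depending only on $r$, such that $Z=\max\{\sqrt{V_y},v_0\}$ does not increase between transmissions. The last line of (\ref{old}) gives
\begin{equation}\label{sqrtjump}
\sqrt{V_y^+}\le\sqrt{V_y}+\max\{\sqrt{\lambda_1},\lambda_2/2\}\sqrt{\gamma_1(|e|)} .
\end{equation}
So $Z$ increases by at most $L|e|$ at a transmission, and (\ref{var}) concludes.\eop

\pf{Proof of Proposition~\ref{prop:neg}}
Here $h(x,u)=u$, $f_s(x,e)=-x+\omega Jx-2e$, $\dot x=f_s+y$, $\epsilon\dot y=-y$ and $y^+=y-2e$. Assumptions~\ref{a1}--\ref{a3} follow, using Proposition~\ref{prop:suff}(1). Assumptions 1--5 of \cite{APD} hold with $V_x=|x|^2$, $V_y=|y|^2$, $\gamma_1(s)=\gamma_2(s)=4s^2$, $\alpha_1=\lambda_1=1$, $\alpha_2=\beta_1=\lambda_2=2$ and any $\beta_2,\beta_3>0$.

Let $v=|x|^2$ and $m(t)=\max_{[0,t]}|x|$. With or without the network, $|u|\le2m$, and therefore $|z|\le2m$. Thus $\dot v=2v+2\langle x,z\rangle$ satisfies $|\dot v|\le6m^2$, and solutions exist for all times. Suppose that $v\ge m^2/2$, so that $\omega=\omega(v)\ge120\max\{1,1/\epsilon\}$. For $Q:=v+2\langle Jx,z\rangle/\omega$, the terms in $\langle x,z\rangle$ cancel and
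\[
\dot Q=2v+\frac2\omega\Big(\langle Jx,z\rangle+\frac{\langle Jx,u-z\rangle}{\epsilon}\Big)-\frac{2\omega'\dot v}{\omega^2}\langle Jx,z\rangle .
\]
Concavity gives $0\le v\omega'\le\omega$, and $|\dot v|\le12v$. The last two terms are therefore bounded in absolute value by $(52+8/\epsilon)m^2/\omega\le m^2/2$. Consequently,
\[
\dot Q\ge v\quad\text{and}\quad|Q-v|\le m^2/30\qquad\text{whenever } v\ge m^2/2 .
\]
Suppose that $t$ is the first time at which $v=m^2/2$, and let $s<t$ be the last earlier time at which $v=m^2$. On $[s,t]$, $m$ is constant and $Q$ increases. Hence $v(t)\ge m^2-m^2/15$, a contradiction. So $v>m^2/2$ at all times. Then $Q\le2v$ and $\dot Q\ge Q/2$ with $Q(0)>0$, whence $v\to\infty$.\eop

\pf{Preparations for Theorems~\ref{thm:semi} and~\ref{thm:global}}
We first note a continuation property: a maximal solution of (\ref{rule}) on which $q$ and $\eta$ are bounded is defined on $[0,\infty)$. Indeed, its transmissions are at least $\theta(\sup\eta)$ apart. If its domain were bounded, the state would have a limit at the right end. From a point outside $D$ the solution can flow, because the complement of $D$ is open and contained in $C$. From a point of $D$ it can jump to a point outside $D$. Both cases contradict maximality. The same argument applies to (\ref{rule2}), with $\nu$ in place of $\eta$.

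Next, suppose that a solution of (\ref{rule}) has $\theta(\eta(s))\le a$. Then $\theta(\eta(t))\le a$ for $t\ge s$. So either $|e(t)|\le a|x(t)|$, or the last transmission occurred in $[t-a,t]$. In both cases
\[
|e(t)|\le a|x(t)|+\Lambda(\max\{s,t-a\},t)+|e(s)|\,\mathbf 1_{\{t\le s+a\}} .
\]
Integrating and using Fubini's theorem, we obtain
\begin{equation}\label{L1e}
\int_s^t|e|\le a\Big(|e(s)|+\int_s^t|x|+\Lambda(s,t)\Big).
\end{equation}
The next two lemmas are stated under Assumptions~\ref{a1}--\ref{a3}.

\begin{lemma}\label{lem:fast}
For each $r>0$ there is $K$ such that every sampled solution with $|x|,|\hat x|,|y|\le r$ on $[s,t]$ satisfies
\[
|y(t)|+\frac1\epsilon\int_s^t|y|\le K\big(|q(s)|+\Lambda(s,t)\big).
\]
\end{lemma}

\noindent\emph{Proof.}
Apply Lemma~\ref{lem:conv} to (\ref{fast}), with $p=(x,\hat x)$ and $b=1/\epsilon$. Between transmissions, $\dot y-g/\epsilon=-\frac d{dt}h(x,k(\hat x))$ has norm at most $L|\dot x|$, so $\dot V\le-\lambda|y|/\epsilon+L|\dot x|$. At $t_j$, the variables $y$ and $p$, and hence $V$, change by at most $L|e(t_j^-)|$. Integrate, and use (\ref{var}) and $|y|\le V\le L|y|$.\eop

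\begin{lemma}\label{lem:key}
Let $n\ge1$ be an integer. Consider the solutions of (\ref{rule}) and the times $s_0$ such that
\[
|x(s_0)|\le n,\qquad|\hat x(s_0)|\le n,\qquad|y(s_0)|\le B(n).
\]
\begin{enumerate}
\item[(a)] There are $a_n>0$, depending only on $n$ and $f_s$, and $\epsilon_n\in(0,\epsilon_0]$, $K_n\ge1$ such that, if $\epsilon\le\epsilon_n$ and $\theta(\eta(s_0))\le a_n$, then
\begin{equation}\label{key}
|q(t)|+\int_s^t|q|+\Lambda(s,t)\le K_n|q(s)|\qquad\text{for all } s_0\le s\le t\text{ in the domain.}
\end{equation}
\item[(b)] If (i) of Theorem~\ref{thm:global} holds, there is $b_n>0$ such that (\ref{key}) also holds, with a larger $K_n$, when $\epsilon\in\E\cap[\epsilon_n,\epsilon_0]$ and $\theta(\eta(s_0))\le b_n$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.}
(a) Let $V,\lambda$ be given by Lemma~\ref{lem:conv} for $\dot x=f_s(x,0)$. Put $m:=1+\max_{|x|\le n}V(x)\ge n+1$ and $d:=\dot x-f_s(x,e)$. There is $\ell\ge1$, depending only on $n$ and $f_s$, such that
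\begin{equation}\label{two}
\dot V\le-\lambda|x|+\ell|e|+\ell|d|,\qquad|\dot x|\le\ell|x|+\ell|e|+|d|
\end{equation}
whenever $|x|,|\hat x|\le m$. Set $a_n:=\lambda/(8n\ell^2)$.

Let $s_0\le s\le t$ and suppose that $|x|\le m$ on $[s_0,t]$, so that $|\hat x|\le m$ there too. Write $I_x,I_e,I_d$ for the integrals of $|x|,|e|,|d|$ over $[s,t]$. By (\ref{L1e}), (\ref{two}) and $a_n\ell\le1/2$,
\begin{equation}\label{Ie}
\Lambda(s,t)\le\ell I_x+\ell I_e+I_d,\qquad I_e\le2a_n\big(|e(s)|+2\ell I_x+I_d\big).
\end{equation}
We integrate the first inequality in (\ref{two}) and insert the bound on $I_e$. Since $4a_n\ell^2\le\lambda/2$ and $2a_n\ell\le1/(4n)$,
\begin{equation}\label{Vint}
V(x(t))+\frac\lambda2I_x\le V(x(s))+\frac{|e(s)|}{4n}+2\ell I_d .
\end{equation}

We claim that, for small $\epsilon$, the inequalities
\begin{equation}\label{boot}
|x(t)|<m,\qquad\int_{s_0}^t|d|<\frac1{8\ell}
\end{equation}
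hold for all $t\ge s_0$. They hold at $s_0$. Consider any interval $[s_0,t^*]$ on which they hold in the non-strict sense. As $|e(s_0)|\le2n$, (\ref{Vint}) with $s=s_0$ gives
\[
|x(t)|+\frac\lambda2\int_{s_0}^t|x|\le(m-1)+\frac12+\frac14<m\qquad\text{on } [s_0,t^*].
\]
By (\ref{Ie}), $\Lambda(s_0,t^*)$ is bounded in terms of $n$. By Assumption~\ref{a3}, so is $|y|$ on $[s_0,t^*]$. Hence $|d|\le L|y|$ there, and Lemma~\ref{lem:fast} gives
\begin{equation}\label{Id}
I_d\le K\epsilon\big(|q(s)|+\Lambda(s,t)\big)\qquad\text{for } s_0\le s\le t\le t^*,
\end{equation}
with $K$ independent of $t^*$. For $s=s_0$ the right-hand side is below $1/(8\ell)$ if $\epsilon\le\epsilon_n$ and $\epsilon_n$ is small enough. So (\ref{boot}) holds strictly at $t^*$, and the claim follows by continuity.

Thus (\ref{Ie}), (\ref{Vint}) and (\ref{Id}) hold for all $s_0\le s\le t$. Together with $V(x)\le L|x|$, they give
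\[
I_x+I_e+\Lambda(s,t)\le K|q(s)|+K\epsilon\Lambda(s,t).
\]
After reducing $\epsilon_n$, the last term is absorbed by the left-hand side. Lemma~\ref{lem:fast} then bounds $|y(t)|+\int_s^t|y|$ by $K|q(s)|$. Finally $|x(t)|\le|x(s)|+\Lambda(s,t)$, and (\ref{var}) bounds $|e(t)|$. This proves (\ref{key}).

(b) The set $\E_n:=\E\cap[\epsilon_n,\epsilon_0]$ is compact. Write the closed loop as $\dot\xi=F_\epsilon(\xi,e)$, where $\xi=(x,z)$ does not jump. There is $r\ge n$, depending only on $n$, with $|\xi(s_0)|\le r$. Fix $\epsilon'\in\E_n$. By (i), Lemma~\ref{lem:conv} provides $V,\lambda$ for $\dot\xi=F_{\epsilon'}(\xi,0)$. Put $m:=1+\max_{|\xi|\le r}V(\xi)$. Since $g$ and $k$ vanish at the origin,
\[
|F_\epsilon(\xi,e)-F_{\epsilon'}(\xi,0)|\le L\big(|e|+|\epsilon-\epsilon'||\xi|\big)\qquad\text{for } |\xi|,|\hat x|\le m,\ \epsilon\in\E_n .
\]
Hence there is $\ell\ge1$ such that, on this set and for $\epsilon$ in a neighbourhood of $\epsilon'$ in $\E_n$,
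\[
\dot V\le-\frac\lambda2|\xi|+\ell|e|,\qquad|\dot x|\le\ell|\xi|+\ell|e| .
\]
This is (\ref{two}) with $|\xi|$ for $|x|$, $\lambda/2$ for $\lambda$, and $d=0$. As $|x|\le|\xi|$, the derivation of (\ref{Ie}) and (\ref{Vint}) applies with these substitutions if $\theta(\eta(s_0))\le\lambda/(16n\ell^2)$. As long as $|\xi|\le m$, it gives
\[
V(\xi(t))+\frac\lambda4\int_s^t|\xi|\le V(\xi(s))+\frac{|e(s)|}{4n} .
\]
For $s=s_0$ the right-hand side is at most $m-1/2$, so $|\xi|$ never reaches $m$. The last inequality, (\ref{Ie}) and (\ref{var}) now yield (\ref{key}) with $(\xi,e)$ in place of $q$. By Assumption~\ref{a1}, each of $|q|$ and $|(\xi,e)|$ is at most a constant multiple of the other on bounded sets. It remains to cover $\E_n$ by finitely many such neighbourhoods and to take the worst constants.\eop

\pf{Proof of Theorem~\ref{thm:semi}}
Define
\[
\theta_s(r):=\min_{n\le r+1}a_n,\qquad\epsilon^*(\Delta):=\min_{n\le\Delta+1}\epsilon_n .
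\]
Consider a maximal solution with $|q(0)|\le\Delta$, and let
\[
s_0:=\inf\{t:\ |y(t)|\le B(\eta(t))\} .
\]
For $t<s_0$ in the domain, Assumption~\ref{a3} gives $B(\eta(t))<|y(t)|\le B(\max\{|q(0)|,\eta(t)\})$. Therefore
\[
\eta(t)<|q(0)|\le\Delta,\qquad1<|y(t)|\le B(\Delta).
\]
Since $|x|,|\hat x|\le\eta$, Lemma~\ref{lem:fast} applies on $[0,t]$ and yields $t\le\int_0^t|y|\le2K\Delta\epsilon_0$, where $K$ depends on $\Delta$. If $s_0$ were infinite, $q$, $\eta$ and the domain would all be bounded, against the continuation property. So $s_0$ belongs to the domain and $s_0\le2K\Delta\epsilon_0$. By right-continuity $|y(s_0)|\le B(\eta(s_0))$. Also $\eta(s_0)\le\Delta$, and $|q|\le2\Delta+B(\Delta)$ on $[0,s_0]$.

Let $n:=\lfloor\eta(s_0)\rfloor+1\le\Delta+1$. Then $\epsilon\le\epsilon_n$ and $\theta(\eta(s_0))\le a_n$, so Lemma~\ref{lem:key}(a) gives (\ref{key}) with the constant $\bar K:=\max_{n\le\Delta+1}K_n$. In particular, $q$ is bounded and
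\[
\eta\le\bar\eta:=\Delta+\bar K(2\Delta+B(\Delta)),
\]
so the solution is defined on $[0,\infty)$. Exponential decay follows by Datko's argument \cite{Datko}. For $s_0\le s\le t$, two applications of (\ref{key}) give
\[
(t-s)|q(t)|\le\bar K\int_s^t|q|\le\bar K^2|q(s)| .
\]
Thus $|q|$ is at least halved over each interval of length $2\bar K^2$, and
\[
|q(t)|\le2\bar Ke^{-\lambda(t-s_0)}|q(s_0)|\quad\text{for } t\ge s_0,\qquad\lambda:=\frac{\ln2}{2\bar K^2}.
\]
If $s_0=0$, this is (\ref{goal}). If $s_0>0$, then $|q(0)|>1$, so $|q(t)|\le(2\Delta+B(\Delta))|q(0)|$ on $[0,s_0]$. The bound on $s_0$ then gives (\ref{goal}).\eop

\pf{Proof of Theorem~\ref{thm:global}}
(i)$\Rightarrow$(ii). Take $b_n$ from Lemma~\ref{lem:key}(b), except that we set $b_n:=\infty$ when $\E\subset(0,\epsilon_n]$. Define
\[
\bar\theta(r):=\min_{n\le r+1}\min\{a_n,b_n\} .
\]
Let $\theta\le\bar\theta$, $\epsilon\in\E$ and $|q(0)|\le\Delta$. In the preceding proof, the analysis up to the time $s_0$ used only $\epsilon\le\epsilon_0$. With $n=\lfloor\eta(s_0)\rfloor+1$, we have $\theta(\eta(s_0))\le\min\{a_n,b_n\}$. Hence (\ref{key}) holds, by part (a) of Lemma~\ref{lem:key} if $\epsilon\le\epsilon_n$ and by part (b) otherwise. The rest of that proof used only (\ref{key}), so (\ref{goal}) follows with constants that depend only on $\Delta$. If $\E\subset(0,\epsilon^*(R)]$, then $b_n=\infty$ for $n\le R+1$, and $\bar\theta=\theta_s$ on $[0,R]$.

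(ii)$\Rightarrow$(i). The function $\theta(r):=\int_r^{r+1}\bar\theta$ is a schedule with $\theta\le\bar\theta$. Fix $\epsilon\in\E$ and an initial condition $\xi_0=(x(0),z(0))$ in a given ball. For $i=1,2,\dots$, let $(\xi_i,e_i)$ be a maximal solution from $\xi_0$ for the schedule $\theta/i$. By (ii) and the equivalence of $|q|$ and $|(\xi,e)|$ on bounded sets,
\[
|(\xi_i(t),e_i(t))|\le c'e^{-\lambda t}|\xi_0|,
\]
where $c'$ and $\lambda$ depend only on the ball. The functions $\xi_i$ are therefore uniformly bounded and uniformly Lipschitz. By (\ref{L1e}) with $a=\theta(0)/i$, $\int_0^t|e_i|\to0$ for each $t$. By the Arzel\`a--Ascoli theorem, a subsequence of $\xi_i$ converges locally uniformly. The limit solves the network-free loop, whose solution is unique, and it inherits the estimate. So the network-free loop is ESB.\eop

\pf{Proof of Theorem~\ref{thm:lyap}}
\emph{Step 1: the waiting phase.} We use an integral form of the Riccati argument of \cite{NTC}. Let $M\ge0$, $N>0$ be constants and let $v$ be continuous. Suppose that $w\ge0$, $w(0)=0$ and $\dot w\le Mw+Nv$ on $[0,t]$, where $t\le\kappa\T(M,N)$. We claim that
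\begin{equation}\label{wirt}
\int_0^tw^2\le\kappa^2\int_0^tv^2 .
\end{equation}
By continuity we may assume $t<\kappa\T(M,N)$. Solve $\dot\zeta=-1-2M\zeta-N^2\zeta^2/\kappa^2$ backwards from $\zeta(t)=0$. The backward escape time is $\T(M,N/\kappa)\ge\T(M/\kappa,N/\kappa)=\kappa\T(M,N)$, so $\zeta$ is finite and nonnegative on $[0,t]$. Then
\[
\frac d{dt}(\zeta w^2)\le-w^2-\frac{N^2\zeta^2w^2}{\kappa^2}+2N\zeta wv\le-w^2+\kappa^2v^2 .
\]
Since $\zeta w^2$ vanishes at both ends, (\ref{wirt}) follows.

Now consider a solution of (\ref{rule2}). Between transmissions, $\tau$ increases and $T(\nu)$ does not. So the times at which $\tau\le T(\nu)$ form an initial segment of each inter-transmission interval. On any initial part of this segment, (\ref{wirt}) applies with $v=\psi+\beta\varphi$ and the constants $M(r),N(r)$, where $r$ is the maximum of $|x|$ on that part. After the segment, $w^2\le\kappa^2\psi^2$. Call $s$ a \emph{renewal time} if it is a transmission time or if $\tau(s)>T(\nu(s))$. Summing over the intervals, we obtain
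\begin{equation}\label{L2w}
\int_s^tw^2\le\kappa^2\int_s^t(\psi+\beta\varphi)^2\qquad\text{for every renewal time $s$ and all } t\ge s .
\end{equation}
Every closed interval of length $\bar T:=\T(M(0),N(0))$ in the domain contains a renewal time.

\emph{Step 2: a fast Lyapunov function that does not increase at jumps.} Let
\[
\varrho:=\sqrt{V_y+W^2},\qquad U:=(\varrho+W)^2 .
\]
Then $V_y\le U\le4(V_y+W^2)$. At a transmission, $U^+=V_y^+\le(\sqrt{V_y}+W)^2\le U$. As a function of $(V_y,W)\in\R_{\ge0}^2$, $U$ is continuous with locally bounded partial derivatives. It is thus absolutely continuous between transmissions. Where $\varrho>0$,
\[
\dot U=\Big(1+\frac W\varrho\Big)\Big(\dot V_y+2(\varrho+W)\dot W\Big).
\]
The first factor lies in $[1,2]$, and $\varrho+W\le2(\sqrt{V_y}+W)$. So (\ref{L3}) gives
\begin{equation}\label{Udot}
\dot U\le-\varphi^2/\epsilon+10\beta S .
\end{equation}
At almost every time where $\varrho=0$, both $\dot U$ and $\dot V_y$ vanish, and (\ref{Udot}) again follows from (\ref{L3}).

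\emph{Step 3: dissipation.} Put $\delta:=1-\kappa^2$. Let $s$ be a renewal time, and let $I_\psi,I_\varphi$ be the integrals of $\psi^2,\varphi^2$ over $[s,t]$. By (\ref{L1}), (\ref{L2w}) and Young's inequality,
\[
V_x(t)-V_x(s)\le-\delta I_\psi+3\beta\int_s^t\psi\varphi+\beta^2I_\varphi\le-\frac\delta2I_\psi+\frac{6\beta^2}\delta I_\varphi .
\]
Also $\int_s^tS\le3(I_\psi+\beta^2I_\varphi)$ by (\ref{L2w}). Hence Step 2 gives
\[
U(t)-U(s)\le-I_\varphi/\epsilon+30\beta(I_\psi+\beta^2I_\varphi).
\]
Let $\mathcal R:=V_x+\delta U/(120\beta)$. Condition (\ref{epsbound}) means that $\delta/(120\beta\epsilon)\ge20\beta^2/(3\delta)$. Therefore
\begin{equation}\label{Rint}
\mathcal R(t)-\mathcal R(s)\le-\frac\delta4I_\psi+\Big(\frac\delta4-\frac2{3\delta}\Big)\beta^2I_\varphi\le-\frac\delta4(I_\psi+\beta^2I_\varphi)\le-\frac\delta{12}\int_s^tS .
\end{equation}
With $s=0$, this shows that $x$, $y$, $e$ and $\nu$ are bounded. So maximal solutions are defined on $[0,\infty)$, and the bound on the inter-transmission times follows from the definition of $D$.

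\emph{Step 4: decay.} We have $\mathcal R\le KS$ by Assumption~\ref{a4}, and $\dot{\mathcal R}\le KS$ by (\ref{L1}) and (\ref{Udot}). Moreover $\mathcal R$ does not increase at transmissions. Given a renewal time $s$, choose a renewal time $s'\in[s+1,s+1+\bar T]$. For $t\in[s,s+1]$ we have $\mathcal R(s')\le\mathcal R(t)+K\int_s^{s'}S$. Integrating in $t$ and using (\ref{Rint}), we get
\[
\mathcal R(s')\le2K\int_s^{s'}S\le\frac{24K}\delta\big(\mathcal R(s)-\mathcal R(s')\big).
\]
Thus $\mathcal R(s')\le\frac{24K}{24K+\delta}\mathcal R(s)$, while $\mathcal R\le\mathcal R(s)$ on $[s,s']$. Iteration gives exponential decay of $\mathcal R$. Finally, $\mathcal R\ge\frac{\delta}{120\beta}(V_x+V_y)$, and $\mathcal R(0)\le(V_x+V_y)(0)$ because $e(0)=0$.\eop

\pf{Proof of Corollary~\ref{cor}}
Take
\[
\psi^2=\alpha_1V_x,\qquad\varphi^2=\alpha_2V_y,\qquad w=\sqrt{\bar\gamma_1}\,|e|,\qquad W=\max\{\sqrt{\lambda_1},\lambda_2/2\}\,w .
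\]
Then $S$ is bounded above and below by constant multiples of $V_x+V_y+|e|^2$. The jump condition is (\ref{sqrtjump}). By (\ref{old6}), $\frac d{dt}|e|\le M_0|e|+N_0(\sqrt{V_x}+\sqrt{V_y})$ almost everywhere, since this derivative vanishes at almost every time where $e=0$. Together with (\ref{old}), this gives (\ref{L1})--(\ref{L3}) for the stated $M,N$ and a sufficiently large $\beta$, which does not depend on $\epsilon$, $\sigma$ or $T^*$. Evaluating the integral $\T(M,N)$ gives the three-case formula of \cite{APD}. Solutions of the rule of \cite{APD} that start with a transmission are solutions of (\ref{rule2}) with $T\equiv T^*$, so Theorem~\ref{thm:lyap} applies to them.

In \cite{APD}, $e(0)$ and $\tau(0)$ may be nonzero. Before the first transmission, (\ref{old}) and (\ref{old6}) show that $V_x+V_y+|e|^2$ grows at most exponentially, at a rate independent of $\epsilon$. A renewal time occurs in $[0,\bar T]$, and Steps 3 and 4 above apply from that time on. Finally, at most $1+t/T^*$ jumps occur up to time $t$. The decay in $t$ therefore gives the class $\mathcal{KL}$ estimate in hybrid time stated in \cite[Theorem~2]{APD}.\eop

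\end{document}
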